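\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Spectral Recovery in the Labeled SBM from One Walk Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Labeled Stochastic Block Model (LSBM) with $k$ communities and $L$ informative labels, Gaudio and Liu reach the exact recovery threshold using the eigenvectors of $L$ adjacency matrices, one per label. A single linear combination of these matrices can fall short. We ask whether one matrix is enough when products are also allowed, so that its entries count labeled walks, and how long the walks must be. For $L\ge3$ the critical length is $2\log_{L-1}k+O(1)$. Above it, the top $k-1$ eigenvectors of one matrix reach the information-theoretic threshold for almost all parameters. Below it, even $L-1$ matrices miss the threshold by an arbitrarily large factor on a non-null set of parameters. For $L=2$, the censored model, the required length is linear in $k$. With two communities, length two always suffices. With more, there are exceptional parameters for which no length suffices.
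\end{abstract}

\maketitle

\section{Introduction}

A spectral algorithm for community detection turns a network into a matrix and clusters the vertices by their entries in the leading eigenvectors. When the edges carry labels, there are many matrices to choose from. The standard setting for studying this choice is the Labeled Stochastic Block Model (LSBM) \cite{HLM}, which has $k$ hidden communities and $L$ informative labels. Each label $\ell$ has its own adjacency matrix $A^{(\ell)}$.

Gaudio and Liu \cite{GL} showed that, for almost all parameters, the leading eigenvectors of $A^{(1)},\dots,A^{(L)}$ together give exact recovery down to the information-theoretic threshold. They predicted that fewer than $L$ matrices will not do, as Dhara, Gaudio, Mossel, and Sandon \cite{DGMS} had proved for $k=L=2$. Both papers build a matrix by replacing each label with a number, which produces linear combinations of the $A^{(\ell)}$.

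The matrices can also be multiplied. The $(u,v)$ entry of $A^{(\ell_1)}\cdots A^{(\ell_j)}$ counts the walks from $u$ to $v$ with label sequence $\ell_1,\dots,\ell_j$. We call a symmetric linear combination of such products a \emph{walk matrix}, and we ask:
\begin{quote}
\emph{Can one walk matrix replace the $L$ label matrices, and how long must its walks be?}
\end{quote}
For almost all parameters it can. When $L\ge3$, walks of length at most $2\log_{L-1}k+5$ suffice, and only $k-1$ eigenvectors are used, in place of $kL$. This length is optimal up to an additive constant, in a strong sense. With walks of length at most $2\log_{L-1}k-30$, no constant-factor guarantee holds for almost all parameters, even if $L-1$ matrices are allowed. Thus saving one matrix requires essentially the same length as saving all but one. When $L=2$, the corresponding lengths are $2k+1$ and $k/32$, so a third label shortens the walks exponentially.

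\medskip\noindent\textbf{Related Work.}
The exact recovery threshold of the LSBM is due to Yun and Proutiere \cite{YP}, following Abbe and Sandon \cite{AS} in the unlabeled case. Abbe, Fan, Wang, and Zhong \cite{AFWZ} showed that eigenvectors reach the threshold of the symmetric two-community SBM with no refinement step. The closest works to this one are \cite{DGMS,GL}, which concern walks of length one. From \cite{DGMS} we take the description of the degree profiles by convex sets, and the observation that only one hyperplane separates two such sets at the threshold. Our eigenvector estimate combines the leave-one-out method of \cite{AFWZ} with a Neumann series, as used by Eldridge, Belkin, and Wang \cite{EBW}.

Products of label matrices are known in data mining as meta-path matrices \cite{PathSim}. Lei and Lin \cite{LL} proved consistency of spectral clustering for a debiased sum of squared adjacency matrices, and Zhang and Tang \cite{ZT} gave sufficient conditions for exact recovery from random-walk embeddings of unlabeled graphs. Paths whose length grows with the number of vertices are used for weak recovery \cite{Mas}. We are not aware of earlier work on the sharp exact recovery threshold of labeled walk matrices, or on the length they need.

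On the algebraic side, Klep and \v{S}penko \cite{KS} showed that words of length $2\lceil\log_g k\rceil$ in $g$ generic $k\times k$ matrices span all matrices. In the LSBM the parameter matrices sum to a matrix of rank one, which is why the base of our logarithm is $L-1$. We use that rank-one matrix to generate all others in the same way as Godsil \cite{Godsil} does for controllable graphs.

\medskip\noindent\textbf{Notation.}
The model parameters are fixed as the number of vertices $n$ grows, and ``with high probability'' means with probability $1-o(1)$. On $\R^{k\times L}$ we use the entrywise inner product $\langle\cdot,\cdot\rangle$, and $w_\ell$ is the $\ell$-th column of $w$. On $\R^k$ we use $\langle x,y\rangle_\pi=\sum_i\pi_ix_iy_i$. Adjoints and orthogonality in $\R^k$ refer to this inner product. The all-ones vector is $\one$, and the coordinate vectors are $e_1,e_2,\dots$.

\medskip\noindent\textbf{Organization.}
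Section \ref{sec:model} recalls the model and its threshold. Section \ref{sec:alg} presents the algorithm and the main results. Section \ref{sec:upper} proves the recovery guarantees, and Section \ref{sec:lower} proves the lower bounds.

\section{Model and Information-Theoretic Threshold}\label{sec:model}

\subsection{Model Definition}
Fix $k,L\ge2$ and a probability vector $\pi\in(0,1)^k$. Let $\cQ$ be the affine space of real arrays $q=(q_{ij}^{(\ell)})_{i,j\in[k],\ell\in[L]}$ with $q^{(\ell)}_{ij}=q^{(\ell)}_{ji}$ and $\sum_\ell q_{ij}^{(\ell)}=1$. Let $\cQ_+$ be the open subset where all entries are positive. ``Almost every $q$'' refers to Lebesgue measure on $\cQ_+$.

\begin{definition}
Let $q\in\cQ_+$, $t>0$, and $N=t\log n$. In $\mathrm{LSBM}(\pi,q,t,n)$, the vertices $v\in[n]$ receive independent communities $\sigma^\star(v)\sim\pi$. Given $\sigma^\star$, the pairs of vertices are labeled independently. A pair with communities $i,j$ receives label $\ell\in[L]$ with probability $q_{ij}^{(\ell)}N/n$, and label $0$ otherwise. We write $A^{(\ell)}$ for the adjacency matrix of the pairs with label $\ell$.
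\end{definition}

Let $Q^{(\ell)}=(q^{(\ell)}_{ij})_{i,j}$ and $T_\ell=Q^{(\ell)}\diag(\pi)$. This identifies $\cQ$ with the set of tuples $T=(T_1,\dots,T_L)$ of self-adjoint operators on $\R^k$ such that
\begin{equation}\label{eq:J}
T_1+\dots+T_L=J,\qquad\text{where } Jx=\langle\one,x\rangle_\pi\one .
\end{equation}

\subsection{Information-Theoretic Threshold}
Let $\theta_i\in\R^{k\times L}$ have $(m,\ell)$ entry $\pi_mq^{(\ell)}_{im}$. Its entries sum to one. With powers taken entrywise, put
\[
D_+(\theta_i,\theta_j)=1-\min_{\lambda\in[0,1]}\langle\theta_i^{\lambda},\theta_j^{1-\lambda}\rangle,
\qquad t_c=\Big(\min_{i\ne j}D_+(\theta_i,\theta_j)\Big)^{-1}.
\]

\begin{theorem}[\cite{YP}; see {\cite[Theorem 1]{GL}}]
The community partition can be recovered with high probability if $t>t_c$, and it cannot if $t<t_c$.
\end{theorem}

We need a version of $t_c$ for an observer who sees only some linear statistics of each vertex. The normalized \emph{degree profile} $\xi(v)\in\R^{k\times L}$ has $(m,\ell)$ entry $N^{-1}\sum_{u:\sigma^\star(u)=m}A^{(\ell)}_{vu}$. For $\xi\ge0$ define
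\[
I_i(\xi)=\sum_{m,\ell}\Big(\xi_{m\ell}\log\frac{\xi_{m\ell}}{(\theta_i)_{m\ell}}-\xi_{m\ell}+(\theta_i)_{m\ell}\Big),
\qquad C_i(t)=\{\xi\ge0:I_i(\xi)\le1/t\}.
\]
The sets $C_i(t)$ are compact and convex. They are the dissonance ranges of \cite{DGMS}. For a subspace $V\subset\R^{k\times L}$, define $t(V)\in(0,\infty]$ by
\begin{equation}\label{eq:tV}
\frac1{t(V)}=\min_{i\neq j}\ \min_{\xi,\xi'\ge0,\ \xi-\xi'\perp V}\max\{I_i(\xi),I_j(\xi')\}.
\end{equation}
Say that $w$ \emph{separates} $i$ from $j$ at $t$ if $\langle w,\xi\rangle>\langle w,\xi'\rangle$ for all $\xi\in C_i(t)$ and $\xi'\in C_j(t)$. This is an open condition on $w$. We have $t>t(V)$ exactly when the projections of the sets $C_i(t)$ onto $V$ are pairwise disjoint, that is, when every pair is separated at $t$ by an element of $V$. Enlarging $V$ can only decrease $t(V)$.

Let $W_{ij}=\log\theta_i-\log\theta_j$, taken entrywise. The next lemma follows the treatment of $L=2$ in \cite{DGMS}. We prove it in the Appendix.

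\begin{lemma}\label{lem:clouds}
\begin{enumerate}
\item The set $\{\xi(v):\sigma^\star(v)=i\}$ converges in probability to $C_i(t)$ in Hausdorff distance.
\item We have $t(\R^{k\times L})=t_c$. If $t>t_c$, then $W_{ij}$ separates $i$ from $j$ at $t$.
\item Suppose $D_+(\theta_i,\theta_j)=1/t_c>0$. If subspaces $V_\nu$ satisfy $t(V_\nu)\to t_c$, then $\dist(W_{ij},V_\nu)\to0$.
\end{enumerate}
\end{lemma}

\section{Spectral Algorithm}\label{sec:alg}

Let $p$ be a real polynomial in noncommuting variables $z_1,\dots,z_L$, and let $p^*$ be obtained by reversing each word. Write $X_\ell=A^{(\ell)}/N$.

\begin{definition}
A \emph{walk polynomial} is a polynomial $p=p^*$ with no constant term, whose coefficients do not depend on $n$. Its \emph{length} is its degree, and its \emph{walk matrix} is $p(X)=p(X_1,\dots,X_L)$. The \emph{leading eigenvectors} of $p(X)$ are orthogonal eigenvectors of norm $\sqrt n$ for the $\operatorname{rank}p(T)$ eigenvalues of largest absolute value.
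\end{definition}

We will see that the remaining eigenvalues tend to zero. The weighted adjacency matrices of \cite{DGMS,GL} are the walk matrices of length one, up to scaling.

To see what the leading eigenvectors measure, group the words of $p$ by their first letter, so that $p=\sum_\ell z_\ell p_\ell$. An eigenvector satisfies $\lambda u=\sum_\ell X_\ell\,p_\ell(X)u$. On most vertices, $u$ is close to a vector that is constant on communities, with values given by an eigenvector $x$ of $p(T)$. Likewise $p_\ell(X)u$ is close to the vector with values $p_\ell(T)x$. This suggests that only the first step of the walk is sensitive to the neighborhood of $v$:
\[
u_v\approx\lambda^{-1}\langle\partial p(x),\xi(v)\rangle,\qquad\text{where }\partial p(x)=\big(p_1(T)x,\dots,p_L(T)x\big)\in\R^{k\times L}.
\]
Accordingly, let $V_p=\{\partial p(x):x\in\operatorname{range}p(T)\}$. For a tuple $\bp=(p^1,\dots,p^r)$ of walk polynomials, let $V_\bp=V_{p^1}+\dots+V_{p^r}$. Let $\Psi(v)$ list the $v$-th entries of the leading eigenvectors of all $r$ walk matrices. We call $\{\Psi(v):\sigma^\star(v)=i\}$ the $i$-th \emph{embedded community}.

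\begin{proposition}\label{prop:threshold}
\begin{enumerate}
\item Let $t>t(V_\bp)$. There is $\delta>0$ such that, with high probability, the convex hulls of the embedded communities are at mutual distance at least $\delta$, and single-linkage clustering into $k$ clusters returns the community partition.
\item Let $t<t(V_\bp)$. Then the distance between some two embedded communities tends to zero in probability. If $r=1$, their convex hulls intersect with high probability.
\end{enumerate}
\end{proposition}

So below $t(V_\bp)$, no rule separates the embedded communities with a nonvanishing margin. For one matrix, every rule with convex decision regions fails outright, even if it is chosen with knowledge of $\sigma^\star$. This includes maximizing linear scores, as is done in \cite{DGMS,GL}. We define the threshold for $r$ matrices and length $d\ge1$ by
\[
t_{r,d}=\inf\{t(V_\bp):\bp\text{ consists of $r$ walk polynomials of length at most }d\}.
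\]
The polynomials may depend on $(\pi,q)$. Always $t_{1,d}\ge t_{L-1,d}\ge t_c$. The algorithm of \cite{GL} corresponds to $\bp=(z_1,\dots,z_L)$, which gives $t_{L,1}=t_c$ whenever all $T_\ell$ are invertible.

We now design a single polynomial. Put
\[
S_j=1+(L-1)+\dots+(L-1)^j,\qquad h=\min\{j:S_j\ge k\}.
\]
Then $h=k-1$ if $L=2$, and $h<\log_{L-1}k+1$ if $L\geq3$. Let $K_j\subset\R^k$ be the span of the vectors $\omega(T)\one$, where $\omega$ ranges over the $S_j$ words of length at most $j$ in $z_1,\dots,z_{L-1}$. Finally, let
\[
z_+=z_1+\dots+z_L,\qquad \mu(w)=\sum_\ell T_\ell w_\ell=\big(\langle w,\theta_i\rangle\big)_{i\in[k]} .
\]
Note that $\mu(\partial p(x))=p(T)x$.

\begin{algorithm}[Spectral algorithm with one walk matrix]\label{alg}\leavevmode

\noindent\textbf{Input:} Parameters $(\pi,q,t)$ with $K_h=\R^k$ and $t>t_c$; a labeled graph.

\noindent\textbf{Output:} A partition of the vertices.
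\begin{enumerate}
\item Choose $W'_1,\dots,W'_{k-1}$ close to $W_{1k},\dots,W_{k-1,k}$, so that the vectors $\mu(W'_i)$ are linearly independent and $V=\operatorname{span}\{W'_i\}$ satisfies $t(V)<t$.
\item Choose a basis $w^1,\dots,w^{k-1}$ of $V$ for which the vectors $\mu(w^a)$ are orthonormal.
\item Choose polynomials $f_{a\ell}$ of degree at most $h$ with $f_{a\ell}(T)\one=w^a_\ell$, and set
\[
\varphi_a=\sum_{\ell=1}^Lz_\ell f_{a\ell},\qquad p=\sum_{a=1}^{k-1}\varphi_a\,z_+\,\varphi_a^* .
\]
\item Form the $n\times(k-1)$ matrix of top eigenvectors of $p(X)$, and split its rows into $k$ clusters by single linkage.
\end{enumerate}
\end{algorithm}

Only the last step uses the graph, and there is no search over eigenvector signs. Our main result says that this algorithm reaches the threshold, and that its length $2h+3$ is nearly the least possible.

\begin{theorem}\label{thm:main}
Fix $k,L\ge2$ and $\pi$.
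\begin{enumerate}
\item Almost every $q$ satisfies $K_h=\R^k$. For every such $q$ and every $t>t_c$, Algorithm \ref{alg} recovers the community partition with high probability. In particular, $t_{1,2h+3}=t_c$.
\item Suppose that $L\ge3$ and $d\le2\log_{L-1}k-30$, or that $L=2$ and $d\le k/32$. Then for every $R<\infty$, the set of $q$ with $t_{L-1,d}>R\,t_c$ is not a null set.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} concerns the length that serves almost all parameters. A particular $q$ may need less. For $L\geq3$, the next result shows that outside a null set the length can drop by a factor of two and no more, up to additive constants.

\begin{theorem}\label{thm:best}
Fix $k,L\ge2$ and $\pi$.
\begin{enumerate}
\item There is a nonempty open set of $q$ on which $t_{1,h+3}=t_c$.
\item Suppose that $L\ge3$ and $d\le\log_{L-1}k-4$, or that $L=2$ and $d\le k/4$. Then $t_{L-1,d}>t_c$ for almost every $q$.
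\end{enumerate}
\end{theorem}

Finally, we consider the exceptional parameters. With two communities there are none, and the obstruction of \cite{DGMS} disappears at length two. In general, the null set in Theorem \ref{thm:main}(1) cannot be removed, even under the eigenvalue assumption of \cite{GL}.

\begin{theorem}\label{thm:exceptional}
\begin{enumerate}
\item If $k=2$, then $t_{1,2}=t_c$ for all $L$, $\pi$, and $q\in\cQ_+$.
\item Let $L\ge2$, $R<\infty$, $k=2L+3$, and let $\pi$ be uniform. There is $q\in\cQ_+$ such that every $T_\ell$ has $k$ distinct nonzero eigenvalues, but $t_{L-1,d}\ge R\,t_c$ for all $d$.
\end{enumerate}
\end{theorem}

\section{Proof of Exact Recovery}\label{sec:upper}

We first justify the entrywise approximation. The rows of a walk matrix are dependent, so the theorem of \cite{AFWZ} does not apply to it directly. We instead control all words in the noise matrices at once.

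Condition on an assignment $\sigma^\star$ whose community proportions $\hat\pi$ satisfy $\|\hat\pi-\pi\|_\infty\le n^{-1/3}$, which holds with high probability. Define $Z\in\R^{n\times k}$ by $(Zx)_v=x_{\sigma^\star(v)}$, and put
\[
B_\ell=\tfrac1nZQ^{(\ell)}Z^T,\qquad E_\ell=X_\ell-B_\ell,\qquad \|y\|_*=\|y\|_2/\sqrt n .
\]
Each $B_\ell y$ is constant on communities, and $\|B_\ell y\|_\infty\le\|y\|_*$. By a Chernoff bound, all row sums of the $X_\ell$ are $O(1)$ with high probability. By \cite[Theorem 5.2]{LR}, the adjacency matrix of a graph with independent edges of probability $O(\log n/n)$ is within $O(\sqrt{\log n})$ of its mean in operator norm, with high probability. Hence $\max_\ell\|E_\ell\|\le\eta$ for a deterministic $\eta=O(1/\sqrt{\log n})$, with high probability.

\begin{lemma}\label{lem:words}
There is a sequence $\eps_n\to0$ such that, with high probability,
\[
\|\omega(E)Zx\|_\infty\le\eps_n^{|\omega|}\|x\|_\infty\quad\text{for all $x\in\R^k$ and all words $\omega$ of length }|\omega|\ge2 .
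\]
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1/6)$ and $\gamma>0$. We claim that there is a constant $C_\eps$ such that for each deterministic $y\in\R^n$ and each $v,\ell$,
\begin{equation}\label{eq:row}
|(E_\ell y)_v|\le\eps\|y\|_\infty+C_\eps\|y\|_*\quad\text{with probability at least }1-2n^{-\gamma}.
\end{equation}
Indeed, the set $\{u:|y_u|>\|y\|_*/\sqrt\rho\}$ has at most $\rho n$ elements. The probability that $v$ has at least $\eps N$ neighbors in it is at most $(e\rho/\eps)^{\eps N}$, which is at most $n^{-\gamma}$ for a small constant $\rho$. Also $v$ has at most $CN$ neighbors in total with probability $1-n^{-\gamma}$, for a large constant $C$. On these events $|(X_\ell y)_v|\le\eps\|y\|_\infty+C\|y\|_*/\sqrt\rho$, and \eqref{eq:row} follows.

Fix $m\in[k]$ and letters $\ell_1,\ell_2,\dots$. Let $y_0=Ze_m$ and $y_{j}=E_{\ell_j}y_{j-1}$. Let $E^v_\ell$ be $E_\ell$ with row and column $v$ set to zero, and let $y^v_0=y_0$ and $y_j^v=E^v_{\ell_j}y^v_{j-1}$. Then $y_j^v$ is independent of the labels at $v$. There are polynomially many words of length at most $\log n$. So, taking $\gamma$ large, with high probability \eqref{eq:row} holds with $y=y_j^v$ for all $m,v,\ell$ and all such words. We intersect this event with the two events described before the lemma. In particular, $\|y_j^v\|_*\le\eta^j$.

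Put $a_j=\|y_j\|_\infty$ and $b_j=\max_v\|y_j-y_j^v\|_2$. Writing $y_j=y_j^v+(y_j-y_j^v)$ gives
\[
a_{j+1}\le\eps(a_j+b_j)+C_\eps\eta^j+\eta b_j .
\]
Next, with $E=E_{\ell_{j+1}}$, we have $y_{j+1}-y^v_{j+1}=E^v(y_j-y_j^v)+(E-E^v)y_j$. The last vector has $v$-th entry $(y_{j+1})_v$, and its other entries are $E_{uv}(y_j)_v$. Hence
\[
b_{j+1}\le\eta b_j+a_{j+1}+\eta a_j .
\]
For large $n$, the sums $s_j=a_j+b_j$ therefore satisfy $s_{j+1}\le5\eps s_j+\eps^j$ for $1\le j\le\log n$. The bound on row sums gives $s_1\le C_0$, where $C_0\ge1$ does not depend on $\eps$. By induction, $s_j\le C_0(6\eps)^{j-1}$. Summing over $m$, we obtain for $2\le|\omega|\le\log n$ that
\[
\|\omega(E)Zx\|_\infty\le kC_0(6\eps)^{|\omega|-1}\|x\|_\infty\le(6kC_0\eps)^{|\omega|/2}\|x\|_\infty .
\]
For $|\omega|>\log n$, the operator norm bound gives $\|\omega(E)Zx\|_\infty\le\sqrt n\,\eta^{|\omega|}\|x\|_\infty\le(2\eta)^{|\omega|}\|x\|_\infty$. Since $\eps$ was arbitrary, we may let it tend to zero slowly.
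\end{proof}

\begin{lemma}\label{lem:entrywise}
Let $p$ be a walk polynomial, and let $u_1,\dots,u_\kappa$ be the leading eigenvectors of $p(X)$. With high probability there is an orthonormal basis $x_1,\dots,x_\kappa$ of $\operatorname{range}p(T)$, with $p(T)x_a=\lambda_ax_a$, such that
\[
\max_{a,v}\big|(u_a)_v-\lambda_a^{-1}\langle\partial p(x_a),\xi(v)\rangle\big|=o(1).
\]
\end{lemma}

\begin{proof}
We work on the events above. We have $\|p(X)-p(B)\|=O(\eta)$ and $B_\ell Z=ZQ^{(\ell)}\diag(\hat\pi)$, and $p(B)$ vanishes on the orthogonal complement of the range of $Z$. By Weyl's inequality, $\kappa$ eigenvalues of $p(X)$ converge to the nonzero eigenvalues of $p(T)$, and the others tend to zero. By the Davis--Kahan theorem, applied to each eigenspace, there is an orthonormal eigenbasis with $\|u_a-Zx_a\|_*=o(1)$. Fix $a$, write $u=u_a$ and $x=x_a$, and let $\lambda=\lambda_a+o(1)$ be the eigenvalue of $u$.

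Call $y\in\R^n$ \emph{tame} if $y=\sum_\omega\omega(E)Zc_\omega$, where the sum is over all words, $\|c_\omega\|_\infty\le C^{|\omega|+1}$, and $C$ does not depend on $n$. In that case $\|y-Zc_\emptyset\|_*=O(\eta)$, and Lemma \ref{lem:words} gives $\|E_\ell(y-Zc_\emptyset)\|_\infty=o(1)$. Thus $\|X_\ell(y-Zc_\emptyset)\|_\infty=o(1)$. If also $\|y-Zc\|_*=o(1)$, then $c-c_\emptyset=o(1)$. Since the row sums of $X_\ell$ are bounded, we conclude that
\begin{equation}\label{eq:tame}
y\text{ tame and }\|y-Zc\|_*=o(1)\quad\Longrightarrow\quad\|X_\ell y-X_\ell Zc\|_\infty=o(1).
\end{equation}
Multiplication by $E_\ell$ or $B_\ell$ preserves tameness, and hence so does multiplication by any fixed polynomial in $X$.

We claim that $u$ is tame. Expand $p(E+B)=p(E)+F$. Each term of $F$ begins with $\omega(E)B_\ell$ for some word $\omega$, so $Fu$ is a finite sum of vectors $\omega(E)Zc_\omega$ with bounded $c_\omega$. Since $\|p(E)\|=O(\eta)$ and $\lambda$ is bounded away from zero,
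\[
u=(\lambda-p(E))^{-1}Fu=\sum_{j\ge0}\lambda^{-j-1}p(E)^jFu .
\]
The series remains absolutely convergent when expanded into words. As $p$ has no constant term, a word $\omega$ arises only from the terms with $j\le|\omega|$. Its coefficient is therefore at most $C^{|\omega|+1}$, which proves the claim.

It follows that $p_\ell(X)u$ is tame. Moreover, $\|p_\ell(X)u-Zp_\ell(T)x\|_*=o(1)$. By \eqref{eq:tame}, uniformly in $v$,
\[
\lambda u_v=\sum_\ell\big(X_\ell\,p_\ell(X)u\big)_v=\sum_\ell\big(X_\ell Zp_\ell(T)x\big)_v+o(1)=\langle\partial p(x),\xi(v)\rangle+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:threshold}]
Fix an orthonormal eigenbasis of the range of each $p^s(T)$. Let $\Phi$ be the linear map on $\R^{k\times L}$ whose coordinates are the corresponding functionals $\lambda_a^{-1}\langle\partial p^s(x_a),\cdot\rangle$. Its kernel is $V_\bp^\perp$. By Lemma \ref{lem:entrywise}, after a rotation within eigenspaces, $\Psi(v)=\Phi\xi(v)+o(1)$ uniformly in $v$. By Lemma \ref{lem:clouds}(1), the rotated $i$-th embedded community converges in Hausdorff distance to the convex set $\Phi C_i(t)$.

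If $t>t(V_\bp)$, these compact sets are pairwise disjoint, which gives $\delta$. Any two points of a finite set within Hausdorff distance $\eps$ of a convex set are joined by a chain in the set with steps of length at most $3\eps$. So single linkage connects each community before it merges two of them.

If $t<t(V_\bp)$, there are $i\ne j$ and $\xi,\xi'$ with $\Phi\xi=\Phi\xi'$ and $I_i(\xi),I_j(\xi')<1/t$. This gives the first claim of (2). After adding a small constant to all entries of $\xi$ and $\xi'$, they are interior points of $C_i(t)$ and $C_j(t)$. If $r=1$, then $\Phi$ is surjective, because $\mu$ maps the matrices $\lambda_a^{-1}\partial p(x_a)$ to the independent vectors $x_a$. Thus $\Phi\xi$ is interior to both limit sets, and it lies in both convex hulls with high probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
The condition $K_h=\R^k$ says that one of finitely many polynomials on $\cQ$ is nonzero. To show that it holds on an open set of full measure, it suffices to find one example in $\cQ$. Since $S_h\ge k$, there is a rooted tree with $k$ nodes and depth at most $h$ in which the edges from each node to its children have distinct colors in $[L-1]$. Identify the nodes with an orthonormal basis of $\R^k$, with $\one$ at the root. For $\ell<L$, let $T_\ell$ be the adjacency operator of the edges of color $\ell$, and define $T_L$ by \eqref{eq:J}. Applying to $\one$ the colors on the path to a node gives that node plus a combination of nodes of smaller depth. Hence $K_h=\R^k$.

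Now let $K_h=\R^k$ and $t>t_c$. The range of $\mu$ contains the range of each $T_\ell$, and it contains $\one$ by \eqref{eq:J}. So it contains $K_h$, and $\mu$ is surjective. The tuples $(W'_i)$ with independent images under $\mu$ are therefore dense. By Lemma \ref{lem:clouds}(2), $W_{ij}=W_{ik}-W_{jk}$ separates $i$ from $j$ at $t$. If the $W_i'$ are close enough to the $W_{ik}$, then so does $W'_i-W'_j$, where $W'_k=0$. Thus Step 1 can be carried out, and so can Steps 2 and 3.

The polynomial $p$ is a walk polynomial of length at most $2h+3$. Put $x_a=\mu(w^a)$, so that $\varphi_a(T)\one=x_a$. By \eqref{eq:J},
\[
p_\ell(T)x=\sum_af_{a\ell}(T)\,J\,\varphi_a(T)^*x=\sum_a\langle x_a,x\rangle_\pi\,w^a_\ell .
\]
Hence $\partial p(x_a)=w^a$, and $p(T)$ is the orthogonal projection onto the span of $x_1,\dots,x_{k-1}$. So $V_p=V$, and Proposition \ref{prop:threshold}(1) applies.
\end{proof}

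\begin{proof}[Proof of Theorem \ref{thm:best}(1)]
We first show that one statistic can be produced with length $h+3$. Suppose $K_h=\R^k$. Let $w\in\R^{k\times L}$ be such that $x=\mu(w)$ has $\alpha=\langle\one,x\rangle_\pi\ne0$. Such $w$ are dense. Put $\beta=\langle x,x\rangle_\pi/(2\alpha)$, and choose $f_\ell$ of degree at most $h$ with $f_\ell(T)\one=(w_\ell-\beta\one)/\alpha$. Let
\[
\varphi=\sum_\ell z_\ell f_\ell,\qquad p=\varphi z_+^2+z_+^2\varphi^* .
\]
Then $\varphi(T)\one=(x-\beta\one)/\alpha$, whose inner product with $x$ is $\beta$. Since $p_\ell=f_\ell z_+^2+z_+\varphi^*$, we get $p_\ell(T)x=(w_\ell-\beta\one)+\beta\one=w_\ell$. Thus $p(T)x=x$ and $w\in V_p$.

By density of such $w$ and Lemma \ref{lem:clouds}(2), it now suffices to find an open set of $q$ with $t_c<\infty$ on which one of $\pm W_{12}$ separates $i$ from $j$ at $t_c$, for every pair $\{i,j\}\ne\{1,2\}$. This is an open condition on $q$, so one example is enough.

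Take $q^0\in\cQ_+$ with $\theta_i^0=\theta_j^0$ exactly when $\{i,j\}=\{1,2\}$. Consider $(1-\eps)q^0+\eps q^1$ with $q^1\in\cQ_+$. As $\eps\to0$ we have $t_c\to\infty$, so $C_i(t_c)$ shrinks to $\theta_i^0$. Also $W_{12}/\eps\to\Delta/\theta_1^0$ entrywise, where $\Delta=\theta^1_1-\theta_2^1$. As $q^1$ varies, $\Delta$ covers a neighborhood of zero in the space of matrices with zero row sums. For $\{i,j\}\ne\{1,2\}$, the functional $\Delta\mapsto\langle\Delta/\theta^0_1,\theta_i^0-\theta_j^0\rangle$ is nonzero on this space, as it is positive at $\theta_i^0-\theta_j^0$. Choose $\Delta\neq0$ outside the kernels of these functionals, and then take $\eps$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exceptional}(1)]
We may assume $\theta_1\ne\theta_2$. Let $w=W_{12}$ and $x=\mu(w)$. Then $x_1>0>x_2$, since $x_1$ and $-x_2$ are Kullback--Leibler divergences. We seek $p=\sum_\ell y_\ell z_\ell+\sum_{\ell,m}M_{\ell m}z_\ell z_m$, with $M$ symmetric, such that
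\[
p_\ell(T)x=y_\ell x+\sum_mM_{\ell m}T_mx=w_\ell\quad\text{for all }\ell .
\]
Then $p(T)x=x$, so $w\in V_p$ and $t(V_p)=t_c$. Let $x^\perp$ be a unit vector orthogonal to $x$, and put $b_\ell=\langle x^\perp,T_\ell x\rangle_\pi$ and $c_\ell=\langle x^\perp,w_\ell\rangle_\pi$. Since the $y_\ell$ are free, we only need $Mb=c$. This has a symmetric solution whenever $b\ne0$.

Suppose $b=0$. Then $x$ is an eigenvector of every $T_\ell$, and hence of $J$. It is not a multiple of $\one$, so we may take $x^\perp=\one$. By self-adjointness, $T_\ell\one=\tau_\ell\one$ for some $\tau_\ell>0$. This identity says that
\[
\pi_1\big(q^{(\ell)}_{11}/q^{(\ell)}_{12}-1\big)=\pi_2\big(q^{(\ell)}_{22}/q^{(\ell)}_{12}-1\big).
\]
Call the common value $a_\ell$. Then $c_\ell=\pi_1\log(1+a_\ell/\pi_1)-\pi_2\log(1+a_\ell/\pi_2)$. The function $s\mapsto s\log(1+a/s)$ is nondecreasing for $s>\max(0,-a)$, so the $c_\ell$ are all nonnegative or all nonpositive. But $\sum_\ell\tau_\ell c_\ell=\langle\one,x\rangle_\pi=0$. Hence $c=0$, and $M=0$ works.
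\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lower}

The lower bounds start from two lemmas. The first limits the number of operators that short walks can produce. The second shows that a pair of nearly identical communities forces a specific statistic on any method that comes within a constant factor of $t_c$.

\begin{lemma}\label{lem:count}
For $q\in\cQ$, let $\mathcal A(q)$ be the span of the words of length at most $d-1$ in $T_1,\dots,T_L$. It is spanned by the operators
\[
\omega(T)\quad(|\omega|\le d-1)\qquad\text{and}\qquad\omega(T)\,J\,\omega'(T)^*\quad(|\omega|+|\omega'|\le d-2),
\]
where $\omega,\omega'$ are words in $z_1,\dots,z_{L-1}$. Under the assumptions of Theorem \ref{thm:main}(2), $\dim\mathcal A(q)\le k^2/(32L^5)$.
\end{lemma}

\begin{proof}
Use \eqref{eq:J} to eliminate $T_L$, and note that $JPJ$ is a multiple of $J$ for every operator $P$. This gives the spanning set. If $L=2$, it has $d(d+1)/2\le d^2\le k^2/1024$ elements.

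Let $g=L-1\ge2$, so that $S_j\le g^{j+1}$. There are at most $g^d$ operators of the first kind. An operator of the second kind is the outer product of $\omega(T)\one$ and $\omega'(T)\one$, one of which lies in $K_{\lfloor d/2\rfloor-1}$. Such operators span a space of dimension at most $2kg^{d/2}$. Since $g^{d/2}\le kg^{-15}$, the total is at most $3k^2g^{-15}$. Finally, $96L^5\le729g^5\le g^{15}$.
\end{proof}

Let $q^0\in\cQ$ have nonnegative entries, let $q^1\in\cQ_+$, and put $q^\eps=(1-\eps)q^0+\eps q^1$. Call distinct communities $i,j$ \emph{twins with witness $(m,\ell)$} if $\theta_i^0=\theta_j^0$, the only zero entry of this matrix is at $(m,\ell)$, and $\theta^1_i$ and $\theta_j^1$ differ at $(m,\ell)$.

\begin{lemma}\label{lem:twins}
Suppose that all pairs $i\ne j$ with $\theta_i^0=\theta_j^0$ are twins. Let $\eps\to0$ along a sequence, and let $V_\eps$ be subspaces for which $t(V_\eps)/t_c$, computed in the model $q^\eps$, stays bounded. Then $\dist(e_me_\ell^T,V_\eps)\to0$ for every witness $(m,\ell)$.
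\end{lemma}

\begin{proof}
Taking $\lambda=1/2$ gives $D_+(\theta_i,\theta_j)\ge\frac12\|\sqrt{\theta_i}-\sqrt{\theta_j}\|^2$. For twins, the witness entry contributes a positive multiple of $\eps$. For other pairs, the bound has a positive limit. So $t_c=O(1/\eps)$, and we may choose $t>t(V_\eps)$ with $t=O(1/\eps)$.

Let $i,j$ be twins with witness $(m,\ell)$, and let $w\in V_\eps$ be a unit vector separating $i$ from $j$ at $t$. Let $w'$ be $w$ with its $(m,\ell)$ entry set to zero. All other entries of $\theta_i$ are bounded away from zero, and $I_i(\xi)\le\sum(\xi-\theta_i)^2/\theta_i$, summed over entries. Hence, for a constant $c>0$, the set $C_i(t)$ contains $\theta_i-y$ whenever $y_{m\ell}=0$ and $\|y\|\le c\sqrt\eps$. Since $\theta_j\in C_j(t)$, separation gives
\[
c\sqrt\eps\,\|w'\|\le\langle w,\theta_i-\theta_j\rangle=O(\eps).
\]
Thus $w'\to0$.
\end{proof}

To prove the main lower bound, we plant a number of twins proportional to $k$. Their witnesses impose a number of conditions proportional to $k^2$, which is more than short walks can meet. The difficulty is that the witnesses are fixed coordinate vectors, and $q^0$ lies on the boundary of $\cQ_+$, so neither is generic. We get around this by rotating the model while keeping the witnesses fixed.

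We use the following facts about semialgebraic sets \cite[Chapters 2--4]{vdD}. A set defined from semialgebraic sets by quantifiers and Boolean operations is semialgebraic. A semialgebraic map does not increase dimension. If all its fibers have dimension at most $e$, then its domain has dimension at most $e$ plus that of its image. Finally, $\dim(\overline S\setminus S)<\dim S$ for nonempty semialgebraic $S$. We identify subspaces of $\R^{k\times L}$ with their orthogonal projections, so that they form a compact semialgebraic set.

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Since $\mathcal A(q)$ contains the identity, Lemma \ref{lem:count} gives $k^2\ge32L^5$, and so $k\ge8L^2$. Put
\[
b=\Big\lfloor\frac{k}{8L^2}\Big\rfloor,\qquad c=\frac kL-2bL-1,\qquad D=L(L-1)\frac{k^2}{32L^5}.
\]
Then $b\ge k/(16L^2)$. Both $2bL$ and $L+1$ are at most $k/(4L)$, so $c-L\ge k/(2L)$. Therefore $b(c-L)\ge k^2/(32L^3)>D$, that is,
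\begin{equation}\label{eq:codim}
bc-D>bL .
\end{equation}
Split the last $2bL$ communities into pairs $\{i_{m\ell},j_{m\ell}\}$, indexed by $(m,\ell)\in[b]\times[L]$. The communities $1,\dots,b+1$ are unpaired. Let $\mathcal P$ be the affine space of all $\zeta=(q^0,q^1)\in\cQ\times\cQ$ such that $\theta^0_i=\theta^0_j$ for each of these pairs. We do not impose positivity yet.

\smallskip\noindent\emph{Step 1: The available subspaces.}
For $q\in\cQ$, let $\mathcal F(q)$ be the family of subspaces
\[
\Big\{\Big(\sum_{s=1}^{L-1}P_{s\ell}x_s\Big)_{\ell\in[L]}:x_1,\dots,x_{L-1}\in\R^k\Big\},\qquad P_{s\ell}\in\mathcal A(q).
\]
If $\bp$ consists of $L-1$ walk polynomials of length at most $d$, then $V_\bp$ is contained in a member of $\mathcal F(q)$. The relation $V\in\mathcal F(q)$ is semialgebraic in $(q,V)$, and $\dim\mathcal F(q)\le D$ by Lemma \ref{lem:count}.

For $\zeta\in\mathcal P$, let $\mathcal F_0(\zeta)$ be the set of limits of sequences $V_\eps\in\mathcal F(q^\eps)$ with $\eps\downarrow0$. The set $S=\{(\eps,V):0<\eps<1,\ V\in\mathcal F(q^\eps)\}$ has dimension at most $D+1$, and $\{0\}\times\mathcal F_0(\zeta)\subset\overline S\setminus S$. Hence
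\begin{equation}\label{eq:dimF}
\dim\mathcal F_0(\zeta)\le D .
\end{equation}
For a subspace $V$, let $V^\circ=\{x\in\R^k:xe_\ell^T\in V\text{ for all }\ell\}$. Every $V\in\mathcal F_0(\zeta)$ has $L\dim V^\circ\le\dim V\le(L-1)k$. Define the semialgebraic set
\[
\mathcal B=\{\zeta\in\mathcal P:\ e_1,\dots,e_b\in V^\circ\text{ for some }V\in\mathcal F_0(\zeta)\}.
\]

\smallskip\noindent\emph{Step 2: $\mathcal B$ has codimension greater than $bL$.}
Let $H\subset\R^k$ consist of the vectors that are orthogonal to $\one$ and vanish on all paired communities. Then $\dim H=k-2bL-1$. Let $\Gamma$ be the orthogonal group of $H$, acting as the identity on $H^\perp$. It acts affinely on $\cQ$ by $T_\ell\mapsto OT_\ell O^{-1}$, since this preserves self-adjointness and \eqref{eq:J}. The condition $\theta_i=\theta_j$ says that every $T_\ell$ annihilates $e_i/\pi_i-e_j/\pi_j$. For our pairs this vector lies in $H^\perp$, so $\Gamma$ acts on $\mathcal P$. Letting $O$ act on $\R^{k\times L}$ by left multiplication, we have $\mathcal F_0(O\cdot\zeta)=O\mathcal F_0(\zeta)$ and $(OV)^\circ=OV^\circ$.

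Let $P_H$ be the orthogonal projection onto $H$, which commutes with $\Gamma$. Let $Y=P_H\operatorname{span}(e_1,\dots,e_b)$. Vectors in $H^\perp$ are constant on the unpaired communities, which include $b+1$, so $\dim Y=b$. Fix $\zeta$. If $O\cdot\zeta\in\mathcal B$, then
\begin{equation}\label{eq:incidence}
O^{-1}Y\subset P_HV^\circ
\end{equation}
for some $V\in\mathcal F_0(\zeta)$. The subspace $P_HV^\circ$ has codimension at least $\dim H-(L-1)k/L=c$ in $H$. So the $b$-planes contained in it have codimension at least $bc$ in the Grassmannian of $b$-planes in $H$. As $\Gamma$ acts transitively on this Grassmannian, for each $V$ the solutions $O$ of \eqref{eq:incidence} have codimension at least $bc$ in $\Gamma$. Together with \eqref{eq:dimF}, this gives
\[
\dim\{O\in\Gamma:O\cdot\zeta\in\mathcal B\}\le\dim\Gamma-bc+D\qquad\text{for every }\zeta\in\mathcal P .
\]
The set $\{(O,\zeta):O\cdot\zeta\in\mathcal B\}$ is in semialgebraic bijection with $\Gamma\times\mathcal B$. Projecting it to $\mathcal P$, we obtain
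\[
\dim\Gamma+\dim\mathcal B\le\dim\mathcal P+\dim\Gamma-bc+D .
\]
By \eqref{eq:codim}, $\dim\mathcal B<\dim\mathcal P-bL$.

\smallskip\noindent\emph{Step 3: Planting the witnesses.}
Let $\mathcal P_0\subset\mathcal P$ be the affine subspace on which, for every $(m,\ell)\in[b]\times[L]$, the $(m,\ell)$ entry of $\theta^0_{i_{m\ell}}$ is zero. Its codimension is at most $bL$, so $\mathcal B\cap\mathcal P_0$ is a null subset of $\mathcal P_0$.

Let $\mathcal U$ be the relatively open subset of $\mathcal P_0$ defined by the following conditions:
\begin{itemize}
\item $q^1\in\cQ_+$, and all entries of $q^0$ that are not forced to vanish are positive;
\item $\theta_i^0\ne\theta_j^0$ for distinct $i,j$ that do not form one of our pairs;
\item $\theta^1_{i_{m\ell}}$ and $\theta^1_{j_{m\ell}}$ differ at $(m,\ell)$, for every $(m,\ell)\in[b]\times[L]$.
\end{itemize}
This set is nonempty. Indeed, after merging each pair, $q^0$ is an arbitrary array of label distributions on $k-bL$ communities, in which $bL$ distinct off-diagonal distributions each omit one label. The diagonal distributions are free, and can be used to make the rows distinct.

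For $\zeta\in\mathcal U$, the communities $i_{m\ell},j_{m\ell}$ are twins with witness $(m,\ell)$. Suppose that $t_{L-1,d}/t_c$ stays bounded along a sequence of models $q^\eps$ with $\eps\downarrow0$. Then there are $V_\eps\in\mathcal F(q^\eps)$ with $t(V_\eps)/t_c$ bounded. By Lemma \ref{lem:twins}, any subsequential limit of $V_\eps$ contains $e_me_\ell^T$ for all $(m,\ell)\in[b]\times[L]$. Thus $\zeta\in\mathcal B$. We conclude that for almost every $\zeta\in\mathcal U$, the ratio $t_{L-1,d}/t_c$ at $q^\eps$ tends to infinity as $\eps\downarrow0$.

Finally, suppose that $t_{L-1,d}\le R\,t_c$ outside a null set $\mathcal N\subset\cQ_+$. For fixed $q^0$ and $\eps>0$, the map $q^1\mapsto q^\eps$ is an affine bijection of $\cQ$. By Fubini's theorem, almost every $\zeta\in\mathcal U$ has $q^{1/\nu}\notin\mathcal N$ for all positive integers $\nu$. This contradicts the previous paragraph.
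\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:best}(2)]
The assumptions give $L^2S_{d-1}\le k$. For $L=2$ this is $4d\le k$. For $L\ge3$ it follows from $L^2\le(L-1)^4$ and $S_{d-1}\le(L-1)^d$.

Let $\bp$ consist of $L-1$ walk polynomials of length at most $d$. By Lemma \ref{lem:count}, every $w\in V_\bp$ has the form
\[
w_\ell=f_{0\ell}(T)\one+\sum_{s=1}^{L-1}f_{s\ell}(T)x_s .
\]
Here the $f_{s\ell}$ are polynomials in $z_1,\dots,z_{L-1}$, of degree at most $d-1$ for $s\ge1$ and at most $d-2$ for $s=0$. With $S_{-1}=0$, the number of free real parameters is
\[
(L-1)k+L(L-1)S_{d-1}+LS_{d-2}<kL .
\]
So all such pairs $(q,w)$ lie in the image of a polynomial map from a space of dimension less than that of $\cQ\times\R^{k\times L}$. Hence a nonzero polynomial $F(q,w)$ vanishes on all of them. By Lemma \ref{lem:clouds}(3), if $t_{L-1,d}=t_c<\infty$, then $F(q,W_{ij}(q))=0$ for some $i\ne j$. Almost every $q$ has $t_c<\infty$. It therefore suffices to show that the real analytic function $q\mapsto F(q,W_{ij}(q))$ is not identically zero on the connected set $\cQ_+$.

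Suppose that it is. The coordinates $q^{(\ell)}_{ab}$, for $a\le b$ and $\ell\in[L]$, vanish on distinct hyperplanes of the complexification of $\cQ$. The identity persists under analytic continuation in the complement of these hyperplanes. A loop around one hyperplane adds a period of the exponential function to the corresponding $\log q_{ab}^{(\ell)}$, and leaves the other logarithms unchanged. Write $W_{ij}=\Lambda(\log q)$, where $\Lambda(y)_{m\ell}=y^{(\ell)}_{im}-y^{(\ell)}_{jm}$. For each $q\in\cQ_+$, the polynomial $y\mapsto F(q,\Lambda(y))$ then vanishes on a product of infinite sets, so it is zero.

The map $\Lambda$ is surjective on symmetric arrays. For each label, the equations with $m=i$, $m=j$, and $m\notin\{i,j\}$ can be solved using $y_{ii}$, $y_{jj}$, and $y_{im}$, respectively. Hence $F=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exceptional}(2)]
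Split the communities $4,\dots,2L+3$ into $L$ pairs. Let $y^\ell\in\R^k$ equal $-1$ on the $\ell$-th pair, $1/(L-1)$ on the other pairs, and $0$ on $\{1,2,3\}$. Let $x=e_1-\frac13e_2-\frac23e_3$. Define $q^0$ and $q^1$ by the label matrices
\[
Q_0^{(\ell)}=\tfrac1L\big(\one\one^T+y^\ell x^T+x(y^\ell)^T\big),\qquad Q_1^{(\ell)}=\tfrac1L\one\one^T+c_\ell\Delta .
\]
Here the $c_\ell$ are small nonzero numbers with sum zero. The matrix $\Delta$ is symmetric with $\Delta\one=0$, has distinct nonzero eigenvalues on $\one^\perp$, and has $\Delta_{i1}\ne\Delta_{j1}$ for each pair $\{i,j\}$. The last two conditions hold generically.

Since $\sum_\ell y^\ell=0$, we have $q^0\in\cQ$. Its entries are nonnegative, and the only zeros are those for label $\ell$ between community $1$ and the $\ell$-th pair. So the $\ell$-th pair are twins with witness $(1,\ell)$, and no other two of the $\theta_i^0$ coincide. The determinant and the discriminant of each label matrix of $q^\eps$ are polynomials in $\eps$ that are nonzero at $\eps=1$. The eigenvalue condition therefore holds for all small $\eps>0$.

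Both $x$ and $y^\ell$ have sum zero, so $T_\ell\one=\one/L$ in every model $q^\eps$. By self-adjointness, for every walk polynomial $p$ and every $x'\in\R^k$,
\[
\langle\one,p_\ell(T)x'\rangle_\pi=p_\ell(1/L,\dots,1/L)\,\langle\one,x'\rangle_\pi .
\]
Hence the map $\phi(w)=(\langle\one,w_\ell\rangle_\pi)_{\ell\in[L]}$ sends $V_p$ into a line. So $\dim\phi(V_\bp)\le L-1$ for any $L-1$ walk polynomials, whatever their lengths.

Suppose that $\inf_dt_{L-1,d}/t_c$ stays bounded along a sequence $\eps\downarrow0$. By Lemma \ref{lem:twins}, there are such spaces $V_\bp$ containing vectors that converge to each of $e_1e_1^T,\dots,e_1e_L^T$. The images of these limits under $\phi$ form a basis of $\R^L$, so $\dim\phi(V_\bp)=L$ for small $\eps$. This is a contradiction. Thus $q=q^\eps$ has the required properties once $\eps$ is small enough.
\end{proof}

\section{Conclusion}

For almost all parameters, the need for several matrices in spectral recovery comes from encoding the labels one entry at a time. One matrix reaches the threshold once it may count walks. The length needed to guarantee this is $2\log_{L-1}k+O(1)$ for $L\ge3$, and of order $k$ for $L=2$. In the latter case we have not determined the leading constant, which lies between $1/4$ and $2$ by Theorems \ref{thm:main}(1) and \ref{thm:best}(2).

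Our lower bounds concern the leading eigenvectors of polynomials whose coefficients do not depend on $n$. For two or more matrices, they concern separation with a nonvanishing margin. It would be interesting to know whether coefficients that depend on $n$, which can expose lower-order terms of the eigenvectors, allow shorter walks.

\begin{thebibliography}{99}

\bibitem{AFWZ} Emmanuel Abbe, Jianqing Fan, Kaizheng Wang, and Yiqiao Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics}, 48(3), 2020.

\bibitem{AS} Emmanuel Abbe and Colin Sandon. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In \emph{FOCS}, 2015.

\bibitem{DGMS} Souvik Dhara, Julia Gaudio, Elchanan Mossel, and Colin Sandon. The power of two matrices in spectral algorithms for community recovery. \emph{IEEE Transactions on Information Theory}, 2023. arXiv:2210.05893.

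\bibitem{vdD} Lou van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{EBW} Justin Eldridge, Mikhail Belkin, and Yusu Wang. Unperturbed: spectral analysis beyond Davis--Kahan. In \emph{Algorithmic Learning Theory}, 2018.

\bibitem{GL} Julia Gaudio and Heming Liu. Spectral recovery in the labeled SBM. arXiv:2408.13075, 2024.

\bibitem{Godsil} Chris Godsil. Controllable subsets in graphs. \emph{Annals of Combinatorics}, 16, 2012.

\bibitem{HLM} Simon Heimlicher, Marc Lelarge, and Laurent Massouli\'e. Community detection in the labelled stochastic block model. arXiv:1209.2910, 2012.

\bibitem{KS} Igor Klep and \v{S}pela \v{S}penko. Sweeping words and the length of a generic vector subspace of $M_n(F)$. \emph{Journal of Combinatorial Theory, Series A}, 143, 2016.

\bibitem{LL} Jing Lei and Kevin Z. Lin. Bias-adjusted spectral clustering in multi-layer stochastic block models. \emph{Journal of the American Statistical Association}, 118, 2023.

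\bibitem{LR} Jing Lei and Alessandro Rinaldo. Consistency of spectral clustering in stochastic block models. \emph{Annals of Statistics}, 43(1), 2015.

\bibitem{Mas} Laurent Massouli\'e. Community detection thresholds and the weak Ramanujan property. In \emph{STOC}, 2014.

\bibitem{PathSim} Yizhou Sun, Jiawei Han, Xifeng Yan, Philip S. Yu, and Tianyi Wu. PathSim: Meta path-based top-$k$ similarity search in heterogeneous information networks. \emph{Proceedings of the VLDB Endowment}, 4(11), 2011.

\bibitem{YP} Se-Young Yun and Alexandre Proutiere. Optimal cluster recovery in the labeled stochastic block model. In \emph{Advances in Neural Information Processing Systems}, 29, 2016.

\bibitem{ZT} Yichi Zhang and Minh Tang. Exact recovery of community structures using DeepWalk and node2vec. arXiv:2101.07354, 2021.

\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:clouds}]
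(1) Condition on $\sigma^\star$ as in Section \ref{sec:upper}, and let $\sigma^\star(v)=i$. The label counts from $v$ to the different communities are independent multinomials. By Stirling's formula, uniformly over nonnegative integer matrices $a$ with entries $O(\log n)$,
\begin{equation}\label{eq:local}
\mathbb P(N\xi(v)=a)=n^{-tI_i(a/N)+o(1)} .
\end{equation}
All degrees are $O(\log n)$ with high probability, and there are only polylogarithmically many such $a$. So for each $\delta>0$, a union bound shows that with high probability every vertex of community $i$ has $I_i(\xi(v))\le1/t+\delta$. These compact sublevel sets decrease to $C_i(t)$ as $\delta\downarrow0$.

Conversely, fix $\xi$ with $I_i(\xi)<1/t$, and a set $U$ of $\lfloor n/\log^2n\rfloor$ vertices in community $i$. The label counts from the vertices of $U$ to $[n]\setminus U$ are independent, and they also satisfy \eqref{eq:local}. With high probability, some vertex of $U$ therefore has counts $\lfloor N\xi\rfloor$. The labels inside $U$ are independent of these counts, so the first such vertex $v$ has no neighbor in $U$ with probability $1-O(1/\log n)$. Then $\xi(v)=\xi+o(1)$. By convexity, the points with $I_i(\xi)<1/t$ are dense in $C_i(t)$. Applying this argument to a finite net proves (1).

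(2) If $\theta_i=\theta_j$ for some $i\neq j$, both thresholds are infinite. Otherwise fix $i\ne j$. The function $\lambda\mapsto\langle\theta_i^\lambda,\theta_j^{1-\lambda}\rangle$ is strictly convex and equals $1$ at both endpoints, so its minimizer $\lambda$ lies in $(0,1)$. Let $\xi^\star=\theta_i^\lambda\theta_j^{1-\lambda}$, entrywise. Stationarity gives $\langle W_{ij},\xi^\star\rangle=0$. For all $\xi\geq0$,
\[
I_j(\xi)-I_i(\xi)=\langle W_{ij},\xi\rangle,\qquad \lambda I_i(\xi)+(1-\lambda)I_j(\xi)\ge D_+(\theta_i,\theta_j).
\]
The inequality follows by minimizing each entry separately, and it is an equality at $\xi^\star$. Hence
\[
\min_\xi\max\{I_i(\xi),I_j(\xi)\}=I_i(\xi^\star)=I_j(\xi^\star)=D_+(\theta_i,\theta_j),
\]
which gives $t(\R^{k\times L})=t_c$. If $t>t_c$ and $\xi\in C_i(t)$, then $I_i(\xi)<D_+(\theta_i,\theta_j)<I_j(\xi)$, so $\langle W_{ij},\xi\rangle>0$. In the same way, $\langle W_{ij},\cdot\rangle$ is negative on $C_j(t)$.

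(3) Choose $t_\nu>t(V_\nu)$ with $t_\nu\to t_c$, and unit vectors $w_\nu\in V_\nu$ separating $i$ from $j$ at $t_\nu$. Let $w$ be any subsequential limit. Then $\langle w,\xi\rangle\ge\langle w,\xi'\rangle$ whenever $I_i(\xi),I_j(\xi')<1/t_c$. By density, this extends to all $\xi\in C_i(t_c)$ and $\xi'\in C_j(t_c)$. The point $\xi^\star$ belongs to both sets, so it minimizes $\langle w,\cdot\rangle$ on $C_i(t_c)$. Its entries are positive, and $\nabla I_i(\xi^\star)=-(1-\lambda)W_{ij}\ne0$. By the Lagrange condition, $w$ is a multiple of $W_{ij}$. Hence $\dist(W_{ij},V_\nu)\to0$.
\end{proof}

\end{document}
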